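\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for\\ Biweighted Poisson Subsampling in Convoluted Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Biweighted Poisson subsampling (BIPS) reduces the cost of convoluted rank regression by attaching inverse probability weights to pairs of observations. Li, Xia and Zhong (2026) showed that the resulting estimators are asymptotically normal at the rate $r^{-1/2}$, where $r$ is the expected subsample size. We give a short proof of this theorem. First, an exact identity writes the localized loss as a linear term plus three sums. Second, each sum is settled by one variance bound, and a single Cauchy--Schwarz inequality removes the dependence of the sampling probabilities on the data. Convexity and Lindeberg's theorem then finish the proof. No consistency step, sample Hessian, pairwise score statistic or $U$-process inequality is needed. Multiplicative and additive weights, and smoothed and unsmoothed losses, are treated at once, under conditions weaker than the original ones.
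\end{abstract}

\section{Introduction}

When a dataset is too large to fit a model to, one can fit it to a weighted subsample. Limit theorems for such estimators are available for logistic regression \citep{WZM2018}, quantile regression \citep{WM2021} and general smooth losses \citep{WZW2022}. In these problems the loss is a sum over observations. Rank regression (RR; \citealp{J1972}) and its smoothed version, convoluted rank regression (CRR; \citealp{ZWZ2024}), sum over pairs instead. For them \citet{LXZ2026} introduced biweighted Poisson subsampling (BIPS), extending the random perturbation scheme of \citet{HX2025}. Their main theorem (Theorem 3.1) gives the rate and the normal limit of the BIPS-CRR estimator. It has companions for additive weights (Theorem 3.2) and for RR (Corollaries 3.3 and 3.4).

Earlier arguments for minimizers of weighted pairwise losses are of three kinds. The first, and the closest to ours, uses convexity \citep{P1991,N1992,HP1993}. It was carried over to $U$-statistics by \citet{B1998} and to bootstrap weights independent of the data by \citet{BC2003,BC2018}. It splits the loss into a pairwise score and a remainder, so that two weighted $U$-statistics must be analyzed, and then reduces the score to a single sum by Hoeffding's projection. The second uses $U$-processes. \citet{H2021} treats complex sampling designs through a multiplier inequality, with entropy and stochastic equicontinuity conditions. His inclusion probabilities are bounded away from zero, which excludes a vanishing sampling fraction. The third is the coupling argument that \citet{WHPZ2026} use for data-adaptive sampling rules.

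A proof for BIPS has to deal with three features. (i) The sampling probabilities may depend on the whole dataset, so the weighted observations are not independent. (ii) The sampling fraction may tend to any point of $[0,1]$, so the weights may diverge, and the randomness of the data cannot always be neglected. (iii) The RR loss has no Hessian.

The present paper offers the following.
\begin{itemize}
\item Firstly, we center the weights before expanding the loss. This leads from the loss directly to a single sum, through the identity (\ref{eq:id}). Only one weighted double sum occurs, and it needs three variance bounds.

\item Secondly, we never average over the sampling probabilities. In every error term they are removed by the inequality (\ref{eq:cs}), which holds for each realization. Their dependence on the data therefore needs no argument.

\item Thirdly, the one proof gives all four results of \citet{LXZ2026} named above. It does not use their assumptions of compactness, third moments, a differentiable error density or a H\"older continuous kernel.
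\end{itemize}

The tools are classical. The convexity step follows \citet{HP1993}, and the variance formula for a $U$-statistic is due to \citet{H1948}. Projecting the criterion in place of its gradient is an idea found in \citet{S1993}. Products of centered weights appear in \citet{HJ1993}. Combining a conditional and an unconditional normal limit is standard in survey sampling \citep{RS2005}. Our contribution is the arrangement that makes these tools sufficient. The proofs of \citet{LXZ2026} are in a supplementary file that we have not seen, so our comparisons are with their stated assumptions and with the methods described above.

\section{Methodology}

\subsection{Preliminaries}

Let $V_i=(Y_i,\X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,\X)$, where $Y=\X^\top\bb_0+\epsilon$ and $\X\in\mathbb{R}^p$ with $p$ fixed. The error has density $f$ and distribution function $F$. Write $\mu=\E\X$, $\Sigma_X=\mathrm{cov}(\X)$ and $Y_{ij}=Y_i-Y_j$, and define $\X_{ij}$ and $\epsilon_{ij}$ likewise.

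Fix a bandwidth $h\ge0$ and a kernel $K$, and let $Z$ have density $K$ and be independent of everything else. The CRR loss and its derivative are
\[
L_h(x)=\E|x-hZ|,\qquad L_h'(x)=\E\,\mathrm{sgn}(x-hZ).
\]
The case $h=0$ is RR, where the derivative exists for $x\ne0$. For an even kernel, $L_h$ is even, convex and $1$-Lipschitz. Let $\bar f_h$ be the density of $\epsilon_{12}-hZ$, that is,
\begin{equation}\label{eq:dens}
\bar f_0(t)=\int f(x+t)f(x)\,\mathrm{d}x,\qquad \bar f_h(t)=\E\bar f_0(t+hZ),
\end{equation}
and put
\[
\kappa_h=2\bar f_h(0),\quad J_h(x)=\E L_h'(x-\epsilon),\quad \sigma_h^2=\E J_h(\epsilon)^2,\quad \psi_i=J_h(\epsilon_i)(\X_i-\mu).
\]
For $h>0$ we have $L_h''(x)=2K(x/h)/h$, so $\kappa_h=\E L_h''(\epsilon_{12})$. For $h=0$ we have $\kappa_0=2\omega$ with $\omega=\int f^2$.

\subsection{The Biweighted Estimators}

The expected subsample size $r\le n$ is nonrandom. As in \citet{LXZ2026}, $r\to\infty$ and $r/n\to c_0\in[0,1]$. The sampling probabilities $\pi_i\in(0,1]$ may depend on all the data and on a pilot draw. Let $\F$ be the $\sigma$-field generated by the data and the $\pi_i$. Given $\F$, the indicators $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$ are independent, and $W_i=\delta_i/\pi_i$. The estimator $\widetilde\bb_h$ is any measurable minimizer of
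\[
Q_{nh}(\bb)=\frac1{n(n-1)}\sum_{i\ne j}W_{ij}L_h(Y_{ij}-\X_{ij}^\top\bb)
\]
over a set $\Theta\subseteq\mathbb{R}^p$ having $\bb_0$ as an interior point. It is defined arbitrarily when no minimizer exists. The multiplicative weights $W_{ij}=W_iW_j$ give $\widetilde\bb_h^{MW}$, and the additive weights $W_{ij}=(W_i+W_j)/2$ give $\widetilde\bb_h^{AW}$. With $\xi_i=W_i-1$, both are of the form
\begin{equation}\label{eq:w}
W_{ij}=1+\lambda(\xi_i+\xi_j)+(2\lambda-1)\xi_i\xi_j,
\end{equation}
where $\lambda=1$ in the multiplicative case and $\lambda=1/2$ in the additive case.

\subsection{An Identity for the Localized Loss}

For $u\in\mathbb{R}^p$, define the symmetric array
\[
\rho_{ij}=\sqrt r\,\big\{L_h(\epsilon_{ij}-u^\top\X_{ij}/\sqrt r)-L_h(\epsilon_{ij})\big\}.
\]
We compare the localized loss with a single sum, namely
\begin{align*}
G_n(u)&=r\big\{Q_{nh}(\bb_0+u/\sqrt r)-Q_{nh}(\bb_0)\big\}=\frac{\sqrt r}{n(n-1)}\sum_{i\ne j}W_{ij}\rho_{ij},\\
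S_n&=\frac{\sqrt r}{n}\sum_{i=1}^n(1+\lambda\xi_i)\psi_i .
\end{align*}
Put
\[
g_{ij}=\rho_{ij}+u^\top(\psi_i+\psi_j),\qquad e_i=\frac1{n-1}\sum_{j:j\ne i}\rho_{ij}+u^\top\psi_i .
\]
Substituting (\ref{eq:w}) and collecting the terms of degree $0$, $1$ and $2$ in the $\xi_i$ gives
\begin{equation}\label{eq:id}
G_n(u)+2u^\top S_n=T_1+T_2+T_3,
\end{equation}
where
\[
T_1=\frac{\sqrt r}{n(n-1)}\sum_{i\ne j}g_{ij},\quad
T_2=\frac{2\lambda\sqrt r}{n}\sum_{i=1}^n\xi_ie_i,\quad
T_3=\frac{(2\lambda-1)\sqrt r}{n(n-1)}\sum_{i\ne j}\xi_i\xi_j\rho_{ij}.
\]
The term $T_1$ contains no weights, and its mean supplies the curvature. Given $\F$, each of $T_2$ and $T_3$ is a sum of orthogonal terms, and both turn out to be negligible.

\section{Theoretical Properties}

Let $z_i=1+\|\X_i-\mu\|$ and $a_i=r/(n\pi_i)$, so that $a_i=1$ under uniform sampling. We work under four conditions.
\begin{itemize}
\item[(B1)] $\epsilon$ is independent of $\X$, $\E\|\X\|^2<\infty$ and $\omega<\infty$.
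\item[(B2)] $K$ is an even probability density with $\int|v|K(v)\,\mathrm{d}v<\infty$.
\item[(B3)] $B_n:=\big(n^{-1}\sum_{i=1}^na_i^2z_i^2\big)^{1/2}=O_p(1)$.
\item[(B4)] $\kappa_h>0$, $\Sigma_X$ is positive definite, and $n^{-1}\sum_{i=1}^na_i\psi_i\psi_i^\top$ converges in probability to a constant matrix $\Omega_{\pi h}$.
\end{itemize}

These follow from Assumptions (A1)--(A6) of \citet{LXZ2026}. Their (A2)(i) and (A3) give $\E\|\X\|^3<\infty$, independence and $\omega\le\sup f<\infty$, hence (B1). Their (A4) makes $K$ even with integral one. The moment in (B2) says only that $L_h$ is finite. As usual in CRR, a kernel is understood to be nonnegative; Section \ref{sec:disc} shows that their statement needs some such convention. Their (A2)(iv) and (A2)(vi) bound the expectations of $n^{-1}\sum a_i^2\|\X_i\|^2$ and $n^{-1}\sum a_i^2$, which gives (B3).

Their (A6) is the convergence in (B4), with $\Omega_{\pi h}$ positive definite. This forces $\Sigma_X$ to be positive definite, since $v^\top\Sigma_Xv=0$ implies $v^\top\psi_i=0$ almost surely. Finally, (A4)(ii) and (A5)(ii) make $K$ and $\bar f_0$ positive near zero, so $\kappa_h>0$. When $h=0$ the kernel plays no role, and $\kappa_0=2\omega>0$ automatically.

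\begin{theorem}\label{th:main}
Let $h\ge0$ and $\lambda\in\{1,1/2\}$. Under (B1)--(B4),
\begin{equation}\label{eq:lin}
\sqrt r(\widetilde\bb_h-\bb_0)=\kappa_h^{-1}\Sigma_X^{-1}S_n+o_p(1).
\end{equation}
Moreover, (i) $\widetilde\bb_h-\bb_0=O_p(r^{-1/2})$, and (ii)
\[
\sqrt r(\widetilde\bb_h-\bb_0)\stackrel{d}{\to}\mathcal N\big(\mathbf 0,\ \kappa_h^{-2}\Sigma_X^{-1}\Gamma_\lambda\Sigma_X^{-1}\big),\qquad
\Gamma_\lambda=\lambda^2\Omega_{\pi h}+(1-\lambda^2)c_0\sigma_h^2\Sigma_X .
\]
\end{theorem}

Taking $h>0$ and the two values of $\lambda$ gives Theorems 3.1 and 3.2 of \citet{LXZ2026}.

\begin{corollary}
Let $h>0$. Under (B1)--(B4), both CRR estimators converge at the rate $r^{-1/2}$, and
\begin{align*}
\sqrt r(\widetilde\bb_h^{MW}-\bb_0)&\stackrel{d}{\to}\mathcal N\left(\mathbf 0,\frac{\Sigma_X^{-1}\Omega_{\pi h}\Sigma_X^{-1}}{[\E L_h''(\epsilon_{12})]^2}\right),\\
\sqrt r(\widetilde\bb_h^{AW}-\bb_0)&\stackrel{d}{\to}\mathcal N\left(\mathbf 0,\frac{\Sigma_X^{-1}(3c_0\sigma_h^2\Sigma_X+\Omega_{\pi h})\Sigma_X^{-1}}{4[\E L_h''(\epsilon_{12})]^2}\right).
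\end{align*}
\end{corollary}

For $h=0$ we have $J_0=2F-1$, $\sigma_0^2=1/3$ and $\kappa_0=2\omega$, and their matrix $\Omega_\pi$ equals $\Omega_{\pi0}/4$. Their Corollaries 3.3 and 3.4 thus follow by substitution, with no passage to the limit in $h$.

\begin{corollary}
Let $h=0$. Under (B1), (B3) and (B4), both RR estimators converge at the rate $r^{-1/2}$, and
\begin{align*}
\sqrt r(\widetilde\bb_0^{MW}-\bb_0)&\stackrel{d}{\to}\mathcal N\Big(\mathbf 0,\frac1{\omega^2}\Sigma_X^{-1}\Omega_\pi\Sigma_X^{-1}\Big),\\
\sqrt r(\widetilde\bb_0^{AW}-\bb_0)&\stackrel{d}{\to}\mathcal N\Big(\mathbf 0,\frac1{4\omega^2}\Sigma_X^{-1}\big(\tfrac{c_0}4\Sigma_X+\Omega_\pi\big)\Sigma_X^{-1}\Big).
\end{align*}
\end{corollary}

The complete proof of Theorem \ref{th:main} is in Appendix \ref{app}.

\section{Discussion}\label{sec:disc}

We have derived the limit theory of the BIPS estimators from the identity (\ref{eq:id}). A second derivative is taken only of the population loss, which the error distribution already smooths. This is why the bandwidth and the regularity of the kernel play no part. The results of \citet{LXZ2026} on optimal probabilities and distributed estimation are separate statements and are not treated here.

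Their (A4) does not list $K\ge0$, but the theorem cannot hold for all signed kernels. Let $\phi$ be the standard normal density and $K(v)=(1-4v^2+\frac43v^4)\phi(v)$. This function meets every listed part of (A4). Yet for $h=1$ and $\epsilon\sim\mathcal N(0,1/2)$,
\[
\E L_h''(\epsilon_{12})=2\int K\phi=(1-2+1)/\sqrt\pi=0,
\]
so the stated covariance is undefined. Both kernels that they name, the Gaussian and the Epanechnikov, satisfy (B2).

Two extensions seem worth studying. (i) The algebra behind (\ref{eq:id}) applies to any symmetric pairwise loss, including those of ranking and metric learning. (ii) A growing dimension would require a quantitative replacement for the convexity step.

\appendix
\section{Proof of Theorem \ref{th:main}}\label{app}

Given $\F$, the $\xi_i$ are independent and centered, with $|\xi_i|\le1/\pi_i$ and variance $1/\pi_i-1$. Conditional expectations given $\F$ are finite sums, so they raise no question of integrability. By the conditional Chebyshev inequality and bounded convergence, $\E(T^2\mid\F)=o_p(1)$ implies $T=o_p(1)$.

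Since $L_h$ is $1$-Lipschitz,
\begin{equation}\label{eq:env}
\|\psi_i\|\le z_i,\qquad |\rho_{ij}|\le|u^\top\X_{ij}|\le\|u\|z_iz_j .
\end{equation}
By (B1), $\E z_1^2<\infty$, $\E\psi_1=\mathbf 0$ and $\E\psi_1\psi_1^\top=\sigma_h^2\Sigma_X$. Lastly, for arbitrary random variables $t_1,\ldots,t_n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac1n\sum_{i=1}^na_iz_i|t_i|\le B_n\Big(\frac1n\sum_{i=1}^nt_i^2\Big)^{1/2}.
\end{equation}

\subsection{The Quadratic Expansion}

\begin{lemma}\label{le:quad}
For each fixed $u$, $\ G_n(u)+2u^\top S_n\stackrel{p}{\to}\kappa_hu^\top\Sigma_Xu$.
\end{lemma}

\begin{proof}
As $r\to\infty$, $\rho_{12}\to-L_h'(\epsilon_{12})u^\top\X_{12}$ almost surely, because $\epsilon_{12}\ne0$ almost surely. By (\ref{eq:env}) the convergence also holds in $L^2$. The limit has conditional mean $-u^\top\psi_1$ given $V_1$. Hence
\[
d_n:=\E(\rho_{12}\mid V_1)+u^\top\psi_1\quad\text{satisfies}\quad\E d_n^2\to0.
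\]
We now treat the three terms of (\ref{eq:id}).

\smallskip
\noindent\emph{The term $T_1$.} The variable $D=\epsilon_{12}-hZ$ is symmetric. Its density (\ref{eq:dens}) is at most $\omega$, and it is continuous because translation is continuous in $L^2$. Therefore
\[
\Lambda(t):=\E\{L_h(\epsilon_{12}-t)-L_h(\epsilon_{12})\}=\E(|D-t|-|D|)=\int_0^t\{2\mathbb P(D\le s)-1\}\,\mathrm{d}s
\]
has $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''=2\bar f_h$. Thus $0\le\Lambda(t)\le\omega t^2$, and $\Lambda(t)/t^2\to\kappa_h/2$ as $t\to0$. By independence and dominated convergence,
\[
\E T_1=r\,\E\Lambda(u^\top\X_{12}/\sqrt r)\to\tfrac12\kappa_h\E(u^\top\X_{12})^2=\kappa_hu^\top\Sigma_Xu .
\]
Two terms $g_{ij}$ with disjoint indices are independent. If they share exactly one index, their covariance is $\var(d_n)$, since $\E(g_{12}\mid V_1)=d_n$. Also, $\E g_{12}^2$ is bounded by (\ref{eq:env}). Counting pairs and using $r\le n$, we get
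\[
\var(T_1)=\frac{r\{4(n-2)\var(d_n)+2\var(g_{12})\}}{n(n-1)}\le4\E d_n^2+\frac{2\E g_{12}^2}{n-1}\to0 .
\]

\noindent\emph{The term $T_2$.} Given $V_1$, the variables $\rho_{12},\ldots,\rho_{1n}$ are independent and identically distributed, and $e_1$ has mean $d_n$. Hence $\E e_1^2\le\E d_n^2+\E\rho_{12}^2/(n-1)\to0$. The $e_i$ have a common distribution, so $n^{-1}\sum e_i^2=o_p(1)$. By (\ref{eq:env}), $|e_i|\le3\|u\|\bar zz_i$, where $\bar z=n^{-1}\sum z_j=O_p(1)$. Applying (\ref{eq:cs}) with $t_i=e_i$,
\[
\E(T_2^2\mid\F)\le\frac4n\sum_{i=1}^na_ie_i^2\le12\|u\|\,\bar z\,B_n\Big(\frac1n\sum_{i=1}^ne_i^2\Big)^{1/2}=o_p(1).
\]

\noindent\emph{The term $T_3$.} Given $\F$, the products $\xi_i\xi_j$ with $i<j$ are orthogonal. By (\ref{eq:env}), and by (\ref{eq:cs}) with $t_i=z_i$,
\[
\E(T_3^2\mid\F)\le\frac{2r}{n^2(n-1)^2}\sum_{i\ne j}\frac{\rho_{ij}^2}{\pi_i\pi_j}\le\frac{8\|u\|^2}{r}\Big(\frac1n\sum_{i=1}^na_iz_i^2\Big)^2=O_p(r^{-1}).\qedhere
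\]
\end{proof}

\subsection{The Linear Term}

\begin{lemma}\label{le:clt}
$S_n\stackrel{d}{\to}\mathcal N(\mathbf 0,\Gamma_\lambda)$.
\end{lemma}

\begin{proof}
Fix a unit vector $v$, put $y_i=v^\top\psi_i$, and write
\[
v^\top S_n=A_n+\lambda C_n,\qquad A_n=\frac{\sqrt r}n\sum_{i=1}^ny_i,\qquad C_n=\sum_{i=1}^n\zeta_i,\qquad\zeta_i=\frac{\sqrt r}n\xi_iy_i .
\]
The ordinary central limit theorem gives $A_n\stackrel{d}{\to}\mathcal N(0,\alpha)$ with $\alpha=c_0\sigma_h^2v^\top\Sigma_Xv$. Given $\F$, the $\zeta_i$ are independent and centered. By (B4) and the law of large numbers,
\begin{equation}\label{eq:var}
\sum_{i=1}^n\E(\zeta_i^2\mid\F)=\frac1n\sum_{i=1}^na_iy_i^2-\frac r{n^2}\sum_{i=1}^ny_i^2\stackrel{p}{\to}\tau:=v^\top\Omega_{\pi h}v-\alpha .
\end{equation}
To check Lindeberg's condition, fix $\eta>0$ and let $t_i=z_iI(a_iz_i>\eta\sqrt r)$. Splitting according to whether $z_i^2>\sqrt r$,
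\[
\frac1n\sum_{i=1}^nt_i^2\le\frac1n\sum_{i=1}^nz_i^2I(z_i^2>\sqrt r)+\frac{B_n^2}{\eta^2\sqrt r}=o_p(1),
\]
because the mean of the first term on the right tends to zero. Since $|\zeta_i|\le a_iz_i/\sqrt r$ and $\E(\zeta_i^2\mid\F)\le a_iz_i^2/n$, inequality (\ref{eq:cs}) yields
\begin{equation}\label{eq:lind}
\sum_{i=1}^n\E\{\zeta_i^2I(|\zeta_i|>\eta)\mid\F\}\le\frac1n\sum_{i=1}^na_iz_it_i=o_p(1).
\end{equation}

Every subsequence has a further subsequence along which (\ref{eq:var}) and (\ref{eq:lind}) hold almost surely, for all rational $\eta>0$. Along it, the Lindeberg--Feller theorem (or Chebyshev's inequality, if $\tau=0$) applies to the conditional law of $C_n$. Consequently $\E(e^{\mathrm is\lambda C_n}\mid\F)\stackrel{p}{\to}e^{-s^2\lambda^2\tau/2}$ for every real $s$. As $A_n$ is $\F$-measurable, bounded convergence gives
\[
\E e^{\mathrm isv^\top S_n}=e^{-s^2\lambda^2\tau/2}\,\E e^{\mathrm isA_n}+o(1)\to e^{-s^2(\alpha+\lambda^2\tau)/2}.
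\]
This proves the lemma, since $\alpha+\lambda^2\tau=v^\top\Gamma_\lambda v$.
\end{proof}

\subsection{The Minimizer}

We use the convexity lemma \citep[Section 6]{P1991}: \emph{if random convex functions on $\mathbb R^p$ converge in probability at each point to a nonrandom real-valued function, then the supremum of the absolute difference over any compact set tends to zero in probability.}

The function $G_n$ is convex because $W_{ij}\ge0$. Let $H=\kappa_h\Sigma_X$, with smallest eigenvalue $\nu>0$. By Lemma \ref{le:quad} and the convexity lemma,
\[
R_n(u):=G_n(u)+2u^\top S_n-u^\top Hu
\]
tends to zero in probability, uniformly on compact sets. By Lemma \ref{le:clt}, $u_n:=H^{-1}S_n=O_p(1)$. Hence $\Delta_n:=\sup_{\|w\|\le\eta}|R_n(u_n+w)|=o_p(1)$ for each $\eta>0$. For all $w$ with $\|w\|=\eta$,
\[
G_n(u_n+w)-G_n(u_n)\ge w^\top Hw-2\Delta_n\ge\nu\eta^2-2\Delta_n .
\]
With probability tending to one, the right side is positive and the closed ball of radius $\eta$ about $u_n$ lies in $\sqrt r(\Theta-\bb_0)$. On this event, convexity gives $G_n(u)>G_n(u_n)$ for every $u$ outside the ball. So $Q_{nh}$ attains its minimum on $\Theta$, and every minimizer satisfies $\|\sqrt r(\widetilde\bb_h-\bb_0)-u_n\|\le\eta$. This proves (\ref{eq:lin}). Parts (i) and (ii) follow from Lemma \ref{le:clt} and Slutsky's theorem. \qed

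\end{document}
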